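\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CS}{\mathrm{CS}}

\title{A Harmonic Law for Collaboration among \\ Many Competitors in a Learning System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study competing firms that train a model together, negotiate how good each firm's copy will be, and then compete in prices. We ask how much of the jointly attainable quality reaches the firm ranked $k$-th. We first show that, with uniformly distributed consumers, every Pareto-efficient agreement gives this firm at most the fraction $4/(7+2\sqrt3\,(k-2))$, for each $k\ge2$. The bound is sharp for every rank and every number of firms, and it has an extension to firms whose models cannot degrade. We next determine the Nash bargaining solution of a large market at all ranks. Its leading qualities converge to a harmonic progression, and consumer surplus converges to $29/48$ of its value under complete sharing, a level that no efficient agreement reaches. Finally, we show that the harmonic decay and its constant $2/\sqrt3$ persist for every smooth, positive, log-concave consumer density. They mark the boundary between a regime of arithmetic decay and a regime of geometric decay.
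\end{abstract}

\section{Introduction}
A trained model can be copied at no cost, so a collaborative learning system could give its best model to every participant. Competitors will not agree to this, because identical models sell at price zero. Werner, Karimireddy and Jordan \cite{wkj} show that two such firms can still collaborate. Their defection-free algorithm holds back the weaker firm's model just enough that neither firm ever loses revenue, and it steers the two qualities toward the Nash bargaining solution.

In this paper, we ask how much must be held back when there are many firms. One might expect the firms to spread out over the available range of qualities. Neighboring models would then be close substitutes, prices would vanish, and consumers would receive nearly the whole benefit of collaboration. We show that bargaining leads somewhere else. Every firm's price depends on the quality gaps above it, so all of the weaker firms want the gaps near the top to stay wide. These gaps use up almost the entire range of qualities.

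\paragraph{Motivating Example.} Ten translation companies pool their training signals. Together they can reach quality $1$, while none has reached more than $0.6$ alone. Suppose they sign an agreement that degrades nobody's model, leaves each of them some revenue, and cannot be improved for one company without hurting another. Whatever their bargaining powers, our results imply that the second company ends below $0.83$, the fifth below $0.70$, and the tenth below $0.65$. Admitting more companies does not relax these bounds.

\paragraph{Our Contributions.} We use the market of \cite{wkj} with $n$ firms, and normalize the best attainable quality to $1$.
\begin{enumerate}
\item We find the exact ceiling $4/(7+2\sqrt3(k-2))$ on the $k$-th quality in an efficient agreement, and extend the bound to models that cannot degrade (Theorem~\ref{thm:ceiling}).
\item We show that efficient agreements leave consumers a surplus below $29/96$, and that this constant is sharp (Theorems~\ref{thm:cs} and~\ref{thm:nash}). Two firms can already deliver $28/96$, whereas complete sharing delivers $48/96$.
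\item We give an asymptotic formula for the Nash bargaining solution that is uniform over all $n$ ranks (Theorem~\ref{thm:nash}). The average firm receives quality about $(2/\sqrt3)\log n/n$.
\item We show that, for a broad class of consumer distributions, the shape of the solution is decided by how many consumers place almost no value on quality. It is arithmetic, harmonic or geometric according to whether the density at zero is infinite, positive or zero (Theorem~\ref{thm:general}).
\end{enumerate}

\subsection{Related Work}
The closest work is \cite{wkj}, from which we take the market, the bargaining objective, and the assumption that models do not degrade. That paper remarks that its results extend to oligopolies, but analyzes two firms. Tsoy and Konstantinov \cite{tsoy} study data sharing between competitors, including Nash bargaining over partial sharing, under a different demand system. Colin-Mourre, Garrido-Lucero and Loiseau \cite{colin} characterize Pareto-optimal data sharing among any number of firms that do not set prices. In their model a contract is efficient exactly when some firm receives all the data, so efficiency places no ceiling on the other firms.

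The demand model is that of Mussa and Rosen \cite{mussa}, and the idea that firms separate their qualities to soften price competition is due to Shaked and Sutton \cite{shaked}. Choi and Shin \cite{choi} found the ratio $4/7$ as the weaker duopolist's preferred quality; see also \cite[Proposition~1]{wkj}. Our ceiling reduces to their ratio at $k=2$. Work on more than two firms has treated alliances that coordinate both prices and qualities \cite{gmt}, price cartels with fixed qualities \cite{bos}, and sequential entry driven by productivity growth \cite{auer}. Non-uniform consumers are treated for a duopoly in \cite{benassi}. We know of no earlier rank-by-rank bound or large-market limit for firms that negotiate qualities and compete in prices. Our use of log-concavity to verify price equilibria follows Caplin and Nalebuff \cite{caplin}.

\section{Collaborative Learning with Many Competitors}\label{sec:model}
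We abstract from the training procedure and study where it ends. The firms can assign each participant any quality up to the best attainable one, for instance by deciding when its training stops. There are no side payments.

\subsection{Model}
\subsubsection{Notation and assumptions}
\begin{enumerate}
\item There are $n\ge2$ firms with a fixed ranking. A \emph{ladder} is a vector of qualities $q_1>\dots>q_n>0$. An \emph{agreement} is a ladder with $q_1\le1$. We exclude ties and zero qualities, which leave some firm without revenue.
\item A consumer of type $\theta$ obtains $\theta q_k-p_k$ by buying from firm $k$ at price $p_k\ge0$, and $0$ by not buying. Types are uniform on $[0,1]$, except in Section~\ref{sec:general}. Costs are zero and prices form a pure Nash equilibrium. We write $U_k$ for the revenue of firm $k$.
\item We set $q_{n+1}=p_{n+1}=0$ and, for $1\le k\le n$,
\[
d_k=q_k-q_{k+1},\qquad r_k=\frac{p_{k+1}}{p_k},\qquad \theta_k=\frac{p_k-p_{k+1}}{d_k},\qquad b_k=\frac{p_kp_{k+1}}{d_k}.
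\]
At the top of the ladder we use the conventions $1/d_0=0$, $r_0=0$, $\theta_0=1$ and $b_0=p_1$.
\item We write $\tau=2+\sqrt3$, so that $\tau+1/\tau=4$. Logarithms are natural.
\end{enumerate}

\subsubsection{Equilibrium quantities}
\begin{lemma}[Equilibrium Prices and Revenues]\label{lem:eq}
Every ladder has a unique price equilibrium. It is determined by
\begin{equation}\label{eq:r}
r_n=0,\qquad \frac1{r_{k-1}}=2+(2-r_k)\frac{d_{k-1}}{d_k}\quad(2\le k\le n),\qquad p_1=\frac{d_1}{2-r_1},
\end{equation}
and its revenues satisfy
\begin{equation}\label{eq:U}
U_k=p_k^2\Big(\frac1{d_{k-1}}+\frac1{d_k}\Big)=\frac{b_{k-1}+b_k}{2}\le d_1\tau^{4-2k}.
\end{equation}
Revenues are homogeneous of degree one in $q$. Adding a positive constant to all qualities raises every revenue.
\end{lemma}
\begin{proof}See Appendix~\ref{app:model}.\end{proof}

Our main tool measures how much quality it takes to give a firm one more unit of revenue. For $\zeta\in\mathbb R^n$, set $\zeta_0=1$ and define $w(\zeta)=(w_1,\dots,w_n)$ by
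\begin{equation}\label{eq:w}
w_0=-1,\qquad w_{k-1}+w_k=4\zeta_{k-1}\zeta_k-\zeta_{k-1}^2-\zeta_k^2 .
\end{equation}

\begin{lemma}[Marginal Quality Cost of Revenue]\label{lem:w}
For every ladder and every $\zeta\in\mathbb R^n$, with $\zeta_{n+1}=0$,
\begin{equation}\label{eq:sos}
q_1-w(\zeta)\cdot U=\sum_{k=1}^n\frac{(p_k\zeta_k-p_{k+1}\zeta_{k+1}-d_k)^2}{d_k}.
\end{equation}
The revenues are smooth local coordinates on the set of ladders. In these coordinates the gradient of $q_1-q_j$, for $2\le j\le n+1$, is $w(\zeta^j)$, where $\zeta^j_k=(q_k-q_j)_+/p_k$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:model}.\end{proof}

We write $z=\zeta^{n+1}$. Thus $z_k=q_k/p_k$ is the quality that firm $k$ sells per unit of price.

\section{Efficient Agreements}\label{sec:eff}
We begin with conclusions that do not depend on the firms' bargaining powers.

\begin{definition}[Efficiency]
Let $q_1^0\ge\dots\ge q_n^0\ge0$. An agreement $q\ge q^0$ is \emph{efficient above $q^0$} if no agreement $\tilde q\ge q^0$ gives every firm at least as much revenue and some firm more. When $q^0=0$ we simply call $q$ \emph{efficient}.
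\end{definition}

Efficiency above $q^0$ is the relevant notion when the firms start at $q^0$ and their models cannot degrade.

\begin{prop}[Test for efficiency]\label{prop:test}
An agreement is efficient if and only if $q_1=1$ and $w(z)\ge0$.
\end{prop}
\begin{proof}See Appendix~\ref{app:eff}.\end{proof}

\subsection{Model qualities}
\begin{theorem}[Harmonic Ceiling]\label{thm:ceiling}
For $2\le k\le n$, let
\[
C_k=\frac{4}{7+2\sqrt3\,(k-2)}.
\]
Every agreement that is efficient above $q^0$ satisfies
\[
q_k\le q_2^0+(1-q_2^0)\,C_k .
\]
In particular, $q_k\le C_k$ in every efficient agreement. For each $n\ge k$, the supremum of $q_k$ over efficient agreements equals $C_k$, and it is attained when $n=k$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:eff}.\end{proof}

Thus only $O(1/\epsilon)$ firms finish more than $\epsilon$ above the initial quality of the runner-up, however many take part.

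\subsection{Consumer surplus}
Consumer surplus is $\CS=\int_0^1\max_{1\le k\le n+1}(\theta q_k-p_k)\,d\theta$. Under complete sharing the best model is free, and $\CS=1/2$.

\begin{theorem}[Consumer Surplus]\label{thm:cs}
Every efficient agreement has $p_1\ge1/4$ and $\CS<29/96$. For $n=2$, the largest consumer surplus of an efficient agreement is $28/96$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:eff}.\end{proof}

In the next section we show that Nash bargaining approaches both $1/4$ and $29/96$.

\section{Nash Bargaining in Large Markets}\label{sec:nash}
Let $U^0$ be the revenues of the initial ladder $q^0$, or $U^0=0$ if the firms start without models. Following \cite{nash,wkj}, a \emph{Nash bargaining solution} is an agreement that maximizes $\prod_k(U_k-U_k^0)$ among agreements with $U_k>U_k^0$ for all $k$. As in \cite{wkj}, this definition constrains revenues and does not impose $q\ge q^0$.

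Proposition~4 of \cite{wkj} notes that the solution is out of reach if the weaker duopolist starts above its assigned quality. With many firms, this exception covers most starting points.

\begin{cor}[Impossibility of convergence]
If models cannot degrade and $q_k^0>C_k$ for some $k\ge2$, then no collaboration scheme converges to a Nash bargaining solution. It suffices that three firms start above $0.39$, or ten above $0.12$.
\end{cor}
\begin{proof}
A Nash bargaining solution is efficient, so its $k$-th quality is at most $C_k$.
\end{proof}

If such firms maximize the Nash product subject to $q\ge q^0$ instead, the outcome is efficient above $q^0$, and Theorem~\ref{thm:ceiling} still applies.

\subsection{Uniform consumers}
Let $\Delta=q_1^0-q_2^0$ be the initial lead of the best firm, with $\Delta=0$ if the firms start without models.

\begin{theorem}[The Nash Ladder]\label{thm:nash}
There is an absolute constant $\Delta_0>0$ such that, for $\Delta\le\Delta_0$ and every $n\ge2$, the Nash bargaining solution exists and is unique. It satisfies
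\begin{align}
q_k&=\frac{1+O(\Delta+1/\log n)}{1+\frac{\sqrt3}{2}\,n\log\frac{n}{n-k+1}} &&(1\le k\le n),\label{eq:all}\\
q_k&=\frac{1+O(k/n)}{1+\frac{\sqrt3}{2}(k-1)} &&(1\le k\le n/2),\label{eq:top}
\end{align}
as well as $p_1=\frac14+O(1/n)$ and $\CS=\frac{29}{96}-O(1/n)$. All implied constants are absolute.
\end{theorem}
\begin{proof}See Appendix~\ref{app:nash}.\end{proof}

Nothing is assumed about the other initial qualities. If they are all drawn independently from a fixed atomless distribution on $(0,1]$, then $\Delta\to0$ almost surely. By \eqref{eq:top}, the leading qualities tend to $1,\ 0.536,\ 0.366,\ 0.278,\dots$, close to their ceilings $1,\ 0.571,\ 0.382,\ 0.287,\dots$. The qualities of all $n$ firms add up to $(2/\sqrt3)\log n+O(1)$. When $\Delta\to0$, the last firm receives $(2/\sqrt3+o(1))/(n\log n)$.

\subsection{General consumers}\label{sec:general}
We now examine how much of this depends on uniform types. Let types have distribution function $F$ on $[0,1]$, with a density $f$ that is continuous and positive on $(0,1]$.

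\begin{definition}[Regular Distribution]
$F$ is \emph{regular with exponent $\alpha>0$} if its elasticity $a(\theta)=\theta f(\theta)/F(\theta)$ extends to a $C^1$ function on $[0,1]$ with $a(0)=\alpha$, and one of the following holds:
\begin{enumerate}
\item $f$ is log-concave (so $f$ is bounded and $\alpha\ge1$), or
\item $F(\theta)=\theta^\alpha$ with $2/3\le\alpha<1$.
\end{enumerate}
\end{definition}

The two alternatives ensure that first-order conditions characterize price equilibria. Every log-concave density that is smooth and positive on $[0,1]$, such as a truncated normal or exponential, has $\alpha=1$. Should a ladder have several price equilibria, we let the agreement select one.

\begin{theorem}[Arithmetic, Harmonic and Geometric Ladders]\label{thm:general}
Let $F$ be regular with exponent $\alpha$, and let $U^0=0$. Nash bargaining solutions exist. Choose one, $q^{(n)}$, for each $n$, and let $\bar q$ be any coordinatewise limit point as $n\to\infty$.
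\begin{enumerate}
\item If $\alpha<1$, then $q_k^{(n)}-\lambda(1-k/n)\to0$ as $k\to\infty$, uniformly in $n\ge k$. Here
\[
\lambda=\frac{\alpha(r^\alpha-r)}{1-\alpha r-r^\alpha}\in(0,1),
\]
and $r$ is the unique root in $(0,\frac1{1+\alpha})$ of $(1+\alpha)(r+r^\alpha)=1+r^{1+\alpha}$.
\item If $\alpha=1$, then $k\,\bar q_k\to2/\sqrt3$.
\item If $\alpha>1$, then $\bar q_{k+1}/\bar q_k\to\big(1+\alpha-\sqrt{\alpha^2+2\alpha}\,\big)^{1-1/\alpha}<1$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:nash}.\end{proof}

For the density $2\theta$, for example, the limiting ratio is $\sqrt2-1$.

The intuition for the threshold is as follows. A weak firm's revenue is roughly a product with one factor for each rung above it. That factor is largest when successive gaps have the ratio in part~3. For $\alpha>1$ this ratio is below one, so the preferred gaps fit into the available range. For $\alpha<1$ they would grow exponentially, and the firms settle for equal gaps over a fixed part of the range. For $\alpha=1$ the preferred gaps are all equal. They narrowly fail to fit, and the harmonic ladder is the compromise.

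\appendix
\section{Proofs}
\subsection{Proofs for Section~\ref{sec:model}}\label{app:model}
We first characterize price equilibria for all regular distributions, including the uniform one.

\begin{lemma}\label{lem:foc}
Let $F$ be regular. Prices form an equilibrium at a ladder if and only if they are positive, $1>\theta_1>\dots>\theta_n>0$, and
\begin{equation}\label{eq:foc}
F(\theta_{k-1})-F(\theta_k)=p_k\Big(\frac{f(\theta_{k-1})}{d_{k-1}}+\frac{f(\theta_k)}{d_k}\Big)\qquad(1\le k\le n).
\end{equation}
\end{lemma}
\begin{proof}
Firm $1$ can always earn positive revenue at a small price. So can firm $k$, provided all firms above it charge positive prices. By induction, every firm has positive price and demand in equilibrium. Firm $k$ therefore serves the interval $(\theta_k,\theta_{k-1})$, and \eqref{eq:foc} is its first-order condition.

For the converse, first let $f$ be log-concave. The pairs $(\theta,p_k)$ at which type $\theta$ prefers firm $k$ form a convex set. Marginals of log-concave functions are log-concave \cite{prekopa}, so demand and revenue are log-concave in $p_k$. A stationary point with positive revenue is then a global maximum.

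Now let $F(\theta)=\theta^\alpha$ with $2/3\le\alpha<1$, and write $r=r_k$. For $k<n$, condition \eqref{eq:foc} for firm $k+1$ gives $1>\alpha r/(1-r)$. Hence $r<1/(1+\alpha)<\alpha$, which also holds for $k=n$. Suppose firm $k$ deviates to $xp_k$. Put $\omega=(x-r)/(1-r)$ and $A=p_kf(\theta_{k-1})/d_{k-1}$. Its buyers lie between $\theta_k\omega_+$ and $\theta_{k-1}+(1-x)p_k/d_{k-1}$. If it has any, concavity of $\theta^\alpha$ and \eqref{eq:foc} bound its revenue, divided by $p_k$, by
\[
Ax(2-x)+F(\theta_k)\,x\Big(\frac{\alpha}{1-r}+1-\omega_+^\alpha\Big),
\]
with equality at $x=1$. The first term is largest at $x=1$. The second increases on $[0,r]$, so it remains to show $x(1-\omega^\alpha)\le\alpha(1-\omega)$ for $\omega\ge0$. Since $x=\omega+r(1-\omega)$ and $(1-\omega)(1-\omega^\alpha)\ge0$,
\[
x(1-\omega^\alpha)\le\big(\alpha+(1-\alpha)\omega\big)(1-\omega^\alpha)\le\alpha(1-\omega).
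\]
The last step uses $\alpha+(1-\alpha)\omega\ge\omega^{1-\alpha}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eq}]
For uniform types and positive prices, \eqref{eq:foc} rearranges to \eqref{eq:r}. This recursion has a unique solution, with $0<r_k<1/2$ for $k<n$. Its thresholds are ordered by \eqref{eq:foc}, so it is the unique equilibrium. The two equalities in \eqref{eq:U} follow from \eqref{eq:foc} and
\[
p_k(\theta_{k-1}-\theta_k)=b_{k-1}+b_k-p_k^2(1/d_{k-1}+1/d_k).
\]
By \eqref{eq:r}, $b_k/b_{k-1}=r_k(1-2r_{k-1})/(2-r_k)<1$. Also $r(1-2r)/(2-r)\le\tau^{-2}$ on $[0,1/2]$, because $\tau^{-2}(2-r)-r(1-2r)=2(r-1/\tau)^2$. Multiplying the ratios gives $U_k\le b_{k-1}\le p_1\tau^{4-2k}\le d_1\tau^{4-2k}$.

Homogeneity is immediate. Adding a constant to all qualities increases $d_n$ and fixes the other gaps. By \eqref{eq:r}, it increases $r_{n-1},\dots,r_1$ and $p_1$, and hence all prices. So $U_k$ increases for $k<n$, and so does $U_n=p_{n-1}p_n/(2d_{n-1})$.
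\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:w}]
The right side of \eqref{eq:sos} expands to
\begin{equation}\label{eq:expand}
q_1+\sum_{k=1}^nU_k\zeta_k^2-2\sum_{k=0}^{n-1}b_k\zeta_k\zeta_{k+1}.
\end{equation}
Using $2U_k=b_{k-1}+b_k$, $b_n=0$ and $w_0+\zeta_0^2=0$, we have
\[
\sum_{k=1}^n(w_k+\zeta_k^2)U_k=\frac12\sum_{k=0}^{n-1}b_k\big(w_k+w_{k+1}+\zeta_k^2+\zeta_{k+1}^2\big)=2\sum_{k=0}^{n-1}b_k\zeta_k\zeta_{k+1}.
\]
This proves \eqref{eq:sos}.

The ladder can be recovered from $U$ as follows. First, $b_n=0$ and $b_{k-1}=2U_k-b_k$. Next, the positive numbers $A_k=p_k^2/d_k$ satisfy $A_1=U_1$ and $A_{k+1}=U_{k+1}-b_k^2/A_k$. Finally, $p_1=b_0$, $p_{k+1}=p_kb_k/A_k$ and $d_k=p_k^2/A_k$. So the smooth map $q\mapsto U$ has a smooth local left inverse, and is a local diffeomorphism.

Fix $q$ and its vector $\zeta^j$, and apply \eqref{eq:sos} to another ladder $\tilde q$. The terms with $k\ge j$ sum to $\tilde q_j$. Thus $\tilde q_1-\tilde q_j\ge w(\zeta^j)\cdot U(\tilde q)$, with equality at $\tilde q=q$. This identifies the gradient.
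\end{proof}

\subsection{Proofs for Section~\ref{sec:eff}}\label{app:eff}
We collect some identities. Fix $j$, write $\zeta=\zeta^j$ and $w=w(\zeta)$, and let $1\le k<j$. The squares in \eqref{eq:sos} that contain $\zeta_k$ vanish, so \eqref{eq:expand} is stationary in $\zeta_k$. That is, $U_k\zeta_k=b_{k-1}\zeta_{k-1}+b_k\zeta_{k+1}$. By \eqref{eq:U}, the following two expressions therefore agree:
\begin{equation}\label{eq:phi}
\phi_k:=b_{k-1}\zeta_k(\zeta_k-2\zeta_{k-1})=b_k\zeta_k(2\zeta_{k+1}-\zeta_k).
\end{equation}
From \eqref{eq:w} we obtain
\begin{equation}\label{eq:diff}
\phi_1=2(q_1-q_j)-b_0w_1,\qquad \phi_{k-1}-\phi_k=b_{k-1}(w_{k-1}+w_k)\quad(2\le k<j).
\end{equation}
Summing these, and using $w\cdot U=q_1-q_j$, gives
\begin{equation}\label{eq:tail}
\phi_k=b_kw_k+2\sum_{i>k}w_iU_i .
\end{equation}

In the case $j=n+1$, where $\zeta=z$, we also put $t_k=z_k/z_{k-1}$, $\beta_k=b_{k-1}z_{k-1}z_k$ and $\psi_k=\phi_k/z_k^2$. Then $\beta_1=q_1$ and $\beta_k=q_{k-1}q_k/d_{k-1}$ for $k\ge2$. Consequently
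\begin{gather}
\frac1{q_k}=\sum_{i\le k}\frac1{\beta_i},\qquad \phi_k=\beta_k(t_k-2),\qquad \phi_{k-1}=\beta_k(2-1/t_k),\label{eq:beta}\\
\psi_k=b_{k-1}(1-2/t_k),\qquad \psi_{k-1}=b_{k-1}(2t_k-1),\label{eq:psi}
\end{gather}
where the formulas for $\phi_{k-1}$ and $\psi_{k-1}$ require $k\ge2$. Since $\phi_n=0$, we have $t_n=2$, and backward induction gives $t_k>2$ for $k<n$. By \eqref{eq:w},
\begin{equation}\label{eq:tbound}
w(z)\ge0\quad\Longrightarrow\quad t_1\le4\ \text{ and }\ t_k\le\tau\ \ (k\ge2).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
If $q_1<1$, scaling the ladder up raises every revenue. If $w_k(z)<0$, then by Lemma~\ref{lem:w} a small increase in $U_k$ alone lowers $q_1$, and so is feasible. Both conditions are therefore necessary.

Conversely, suppose they hold and that an agreement $\tilde q$ has $U(\tilde q)\ge U(q)$. Then \eqref{eq:sos} gives
\[
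1\ge\tilde q_1\ge w(z)\cdot U(\tilde q)\ge w(z)\cdot U(q)=1.
\]
All squares in \eqref{eq:sos} vanish, so $\tilde q$ has the same vector $z$ as $q$. By \eqref{eq:beta}, $z$ and $q_1$ determine the ladder. Hence $\tilde q=q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
Let $q$ be efficient above $q^0$. Scaling shows that $q_1=1$. Let $m$ be the number of firms with $q_i>q_2^0$. The bound is trivial for $k>m$, so assume $2\le k\le m$.

\paragraph{Step 1: Multipliers.} We claim that some convex combination of $w(\zeta^{m+1}),\dots,w(\zeta^{n+1})$ is nonnegative. Otherwise, separating their convex hull from the nonnegative orthant gives a nonzero $h\ge0$ with $h\cdot w(\zeta^j)<0$ for all $j>m$. Move the revenues slightly in the direction $h$. By Lemma~\ref{lem:w}, this lowers $q_1-q_j$ for every $j>m$, and in particular lowers $q_1$. Then add a constant to all qualities to restore $q_1=1$, which raises every revenue. Firms $m+1,\dots,n$ have gained quality, and firms $2,\dots,m$ remain above $q_2^0$. This contradicts efficiency above $q^0$.

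So there is a random index $J\in\{m+1,\dots,n+1\}$ with $\E\,w(\zeta^J)\ge0$. Use $\zeta=\zeta^J$ in \eqref{eq:phi}, and for $i\le m$ define
\[
c=\E q_J\le q_2^0,\qquad x_i=\frac{q_i-c}{1-c}\in(0,1],\qquad V=\frac{\operatorname{Var}(q_J)}{(1-c)^2},\qquad \Phi_i=\frac{\E\phi_i}{1-c}.
\]
Taking expectations in \eqref{eq:diff} and \eqref{eq:tail} gives $2\ge\Phi_1\ge\dots\ge\Phi_m\ge0$.

\paragraph{Step 2: One rung.} Fix $2\le i\le m$. Let $\delta=\Phi_{i-1}-\Phi_i\in[0,2]$ and
\[
B=\frac{b_{i-1}\E[\zeta_{i-1}\zeta_i]}{1-c}=\frac{x_{i-1}x_i+V}{x_{i-1}-x_i}.
\]
By \eqref{eq:phi}, $2B-\Phi_{i-1}=b_{i-1}\E\zeta_{i-1}^2/(1-c)$ and $2B+\Phi_i=b_{i-1}\E\zeta_i^2/(1-c)$. Therefore
\[
(2B-\Phi_{i-1})(2B+\Phi_i)=\frac{(x_{i-1}^2+V)(x_i^2+V)}{(x_{i-1}-x_i)^2}=B^2+V.
\]
It follows that $3B^2-2\delta B=\Phi_{i-1}\Phi_i+V\le4-2\delta+V$. With $R=\sqrt{\delta^2-6\delta+12}\ge2$, this gives
\[
3B\le\delta+\sqrt{R^2+3V}\le(1+V)(\delta+R).
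\]
Since $x_{i-1}x_i\le1$,
\[
\frac1{x_i}-\frac1{x_{i-1}}=\frac{x_{i-1}x_i+V}{Bx_{i-1}x_i}\ge\frac{1+V}{B}\ge s(\delta):=\frac3{\delta+R}.
\]

\paragraph{Step 3: Summation.} The function $s$ decreases from $s(0)=\sqrt3/2$ to $s(2)=3/4$. Its inverse is $\delta=2+\frac3{2s}-\frac1{2(1-s)}$, whose second derivative $3s^{-3}-(1-s)^{-3}$ is negative on this range. So $s$ is concave and lies above its chord:
\[
s(\delta)\ge\frac{\sqrt3}2-\Big(\frac{\sqrt3}2-\frac34\Big)\frac\delta2 .
\]
The values of $\delta$ for $i=2,\dots,k$ sum to at most $2$, and $x_1=1$. Thus
\[
\frac1{x_k}\ge1+(k-2)\frac{\sqrt3}2+\frac34=\frac1{C_k}.
\]
We conclude that $q_k\le c+(1-c)C_k\le q_2^0+(1-q_2^0)C_k$.

\paragraph{Step 4: Sharpness.} Any numbers $t_1,\dots,t_{n-1}>2$ and $t_n=2$ arise from a ladder with $q_1=1$. To see this, set $\beta_1=1$, $\beta_{i+1}=\beta_i(t_i-2)/(2-1/t_{i+1})$ for $i<n$, and $\beta_{n+1}=0$. Define $q$ by \eqref{eq:beta}, and let $z_i=t_1\cdots t_i$ and $p_i=q_i/z_i$. Then
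\[
2q_i^2\Big(\frac1{d_{i-1}}+\frac1{d_i}\Big)=2(\beta_i+\beta_{i+1})=\beta_it_i+\frac{\beta_{i+1}}{t_{i+1}}=z_i^2(b_{i-1}+b_i),
\]
where the fraction $\beta_{i+1}/t_{i+1}$ is omitted for $i=n$. This is \eqref{eq:foc}, so $p$ is the equilibrium.

Take $t_1=4$, $t_i=\tau$ for $2\le i<k$, and $t_i=2+\epsilon$ for $k\le i<n$, where $0<\epsilon\le1$. Then $w_1=\dots=w_{k-1}=0$. For $i\ge k$ we have $w_i=(3-(t_i-2)^2)z_{i-1}^2-w_{i-1}$, so $0<w_i\le\frac34z_i^2$ by induction. The ladder is efficient by Proposition~\ref{prop:test}. Also $\phi_1=\dots=\phi_{k-1}=2$, so \eqref{eq:beta} gives
\[
\frac1{q_k}=1+(k-2)\frac{\sqrt3}2+1-\frac1{2t_k}.
\]
This equals $1/C_k$ if $k=n$, and tends to $1/C_k$ as $\epsilon\to0$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cs}]
Since $q_1=1$, we have $p_1=1/t_1\in[1/4,1/2)$ by \eqref{eq:tbound}. Type $\theta$ obtains utility $\sum_kd_k(\theta-\theta_k)_+$, so $\CS=\frac12\sum_kd_k(1-\theta_k)^2$. Also $p_1=\sum_kd_k\theta_k$ and $\sum_kU_k=\sum_kd_k\theta_k(1-\theta_k)$. Together with \eqref{eq:U}, these give
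\[
2\,\CS=1-p_1-\sum_kU_k=1-\frac32p_1-\sum_{k=1}^{n-1}b_k .
\]
By \eqref{eq:beta} and \eqref{eq:psi}, for $2\le k\le n$,
\[
b_{k-1}-\frac{\psi_{k-1}-\psi_k}{6}=\frac{b_{k-1}}3\Big(4-t_k-\frac1{t_k}\Big)=\frac{\phi_{k-1}-\phi_k}{3z_{k-1}z_k}.
\]
Summing, with $\psi_1=p_1(1-2p_1)$ and $\psi_n=0$, we obtain
\begin{equation}\label{eq:cs}
\CS=\frac12-\frac{5p_1-p_1^2}{6}-\sum_{k=2}^n\frac{\phi_{k-1}-\phi_k}{6z_{k-1}z_k}.
\end{equation}
Each summand is nonnegative, and the last is positive. Hence $\CS<\frac12-\frac{19}{96}=\frac{29}{96}$.

For $n=2$ we have $b_1=\psi_1/3$, so $\CS=\frac12-\frac1{12}(11p_1-4p_1^2)\le\frac{28}{96}$. Equality holds at the efficient ladder $(1,4/7)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:nash}}\label{app:nash}
\begin{proof}[Proof of Theorem~\ref{thm:nash}]
Suppose for now that some agreement has $U_k>U_k^0$ for all $k$. This certainly holds when $U^0=0$. Since $U_k\le p_k\le\min(1,2d_k)$, the positive superlevel sets of the Nash product are compact. So a maximizer $q$ exists, and $q_1=1$.

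\paragraph{Step 1: Optimality and uniqueness.} Let $w=w(z)$. In revenue coordinates, the Lagrange condition is
\[
w_k(U_k-U_k^0)=\mu>0\qquad\text{for all }k.
\]
For any other agreement $\tilde q$ we have $w\cdot U(\tilde q)<1=w\cdot U(q)$, by the equality case in the proof of Proposition~\ref{prop:test}. Hence $\sum_k(U_k(\tilde q)-U_k^0)/(U_k(q)-U_k^0)<n$, and the arithmetic--geometric mean inequality gives uniqueness. Put $\nu_k=w_kU_k$, so that $\nu_k\ge\mu$ and $\sum_k\nu_k=1$.

\paragraph{Step 2: Initial revenues are small at every rank.} Let $P=\prod_{i\ge1}(1+16/i^2)$ and $\Delta_0=1/(672P)$. We show by induction that
\begin{equation}\label{eq:lower}
U_k\ge\frac{\tau^{4-2k}}{336P}.
\end{equation}
By \eqref{eq:U}, $U_k^0\le\Delta\tau^{4-2k}$. So \eqref{eq:lower} implies $U_k^0/U_k\le336P\Delta\le1/2$, and hence $\nu_k\le2\mu$.

For $k=1$, \eqref{eq:lower} follows from $U_1\ge p_1/2\ge1/8$. Then $\nu_1\le2\mu\le2\nu_2$, so $\nu_1\le2/3$. By \eqref{eq:tail} and \eqref{eq:tbound}, $\psi_1\ge2(1-\nu_1)/16\ge1/24$.

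Suppose \eqref{eq:lower} holds up to some $k<n$, and let $2\le j\le k$. By \eqref{eq:diff} and \eqref{eq:tail},
\[
\phi_{j-1}-\phi_j\le2(\nu_{j-1}+\nu_j)\le8\mu,\qquad \phi_j\ge2(n-j)\mu.
\]
With $t=t_j\in(2,\tau]$, it follows from \eqref{eq:beta} that
\[
\frac4{n-j}\ge\frac{\phi_{j-1}}{\phi_j}-1=\frac{(\tau-t)(t-1/\tau)}{t(t-2)}\ge\frac{\tau-t}{2(t-2)}.
\]
Since $8(t-2)\le8\sqrt3<\tau^2$, \eqref{eq:psi} now gives
\[
\frac{\psi_{j-1}}{\psi_j}=\frac{t(2t-1)}{t-2}=\tau^2+\frac{2(\tau-t)^2}{t-2}\le\tau^2\Big(1+\frac{16}{(n-j)^2}\Big).
\]
Thus $\psi_k\ge\tau^{2-2k}/(24P)$. Finally $U_{k+1}\ge b_k/2=\psi_k/(4t_{k+1}-2)\ge\psi_k/14$, which completes the induction.

Applied with $U^0=0$, this argument produces an agreement satisfying \eqref{eq:lower}. That agreement strictly improves every firm's revenue from any start with $\Delta\le\Delta_0$, which justifies our opening supposition.

\paragraph{Step 3: Asymptotics.} We now know that $\nu_k=(1+O(\Delta))/n$ and $\frac1{2n}\le\nu_k\le\frac2n$. Let $2\le j\le n$ and $m=n-j+1$. By \eqref{eq:diff} and \eqref{eq:tail},
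\[
\phi_{j-1}=\frac{2m}{n}\big(1+O(\Delta+1/m)\big),\qquad \phi_{j-1}\ge\frac mn,\qquad 0\le\phi_{j-1}-\phi_j\le\frac8n .
\]
Hence
\[
0\le\tau-t_j\le2\Big(4-t_j-\frac1{t_j}\Big)=2\Big(2-\frac1{t_j}\Big)\frac{\phi_{j-1}-\phi_j}{\phi_{j-1}}=O(1/m).
\]
As $2-1/\tau=\sqrt3$, \eqref{eq:beta} gives
\begin{equation}\label{eq:increment}
\frac1{q_j}-\frac1{q_{j-1}}=\frac{2-1/t_j}{\phi_{j-1}}=\frac{\sqrt3}{2}\,n\log\Big(\frac{m+1}{m}\Big)\big(1+O(\Delta+1/m)\big).
\end{equation}
The last factor is also bounded below by an absolute positive constant.

Sum over $M\le m\le n-1$, where $M=n-k+1$. The relative error is $O(\Delta+\sum m^{-2}/\sum m^{-1})$. This ratio of sums is at most $n^{-1/2}$ if $M\ge\sqrt n$, and is $O(1/\log n)$ otherwise. This proves \eqref{eq:all}.

For $j\le n/2$, \eqref{eq:tail} gives $\phi_{j-1}=2-O(j/n)$. The increment in \eqref{eq:increment} is then $\frac{\sqrt3}2(1+O(j/n))$, which proves \eqref{eq:top}. Likewise $t_1-2=\phi_1=2-O(1/n)$, so $p_1=\frac14+O(1/n)$. Since $z_k\ge2^k$, the sum in \eqref{eq:cs} is $O(1/n)$.
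\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
In this proof, constants depend only on $F$. Write $a_k=a(\theta_k)$, $\kappa_k=1+a_k$ and $\kappa=1+\alpha$. Set $\epsilon_k=\theta_k$ if $\alpha\ge1$. Set $\epsilon_k=0$ if $\alpha<1$, in which case $F$ is an exact power. In both cases $a_k=\alpha+O(\epsilon_k)$ and $F(\theta_k)=c_F\theta_k^\alpha e^{O(\epsilon_k)}$ for a constant $c_F>0$.

\paragraph{Step 1: Coordinates.} Define
\begin{equation}\label{eq:y}
y_k=F(\theta_k)\Big(1+\frac{a_k}{1-r_k}\Big),\qquad \sigma_k=\frac{1-\kappa_kr_k}{\kappa_k-r_k}.
\end{equation}
Substituting $d_k=p_k(1-r_k)/\theta_k$ turns \eqref{eq:foc} into $y_1=1$ and $y_{k+1}=\sigma_ky_k$. In particular $0\le r_k<1/\kappa_k$. The pair $(r_k,\sigma_k)$ lies on the curve $\kappa_k(r+\sigma)=1+r\sigma$, whose relevant arc is parametrized by
\begin{equation}\label{eq:v}
r_k=\frac{1-v_k}{\kappa_k+S_k},\qquad \sigma_k=\frac{1+v_k}{\kappa_k+S_k},\qquad S_k=\sqrt{\kappa_k^2-1+v_k^2}.
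\end{equation}
Here $v_k\in(-1,1)$ for $k<n$, and $v_n=1$.

Conversely, any such $v$ and any $p_1>0$ arise from a ladder and an equilibrium. Given $y_k\in(0,1]$, the intermediate value theorem provides $\theta_k\in(0,1)$ solving \eqref{eq:y}--\eqref{eq:v}, and this determines $d_k$, $p_{k+1}$ and $y_{k+1}$. The thresholds are ordered because $F(\theta_{k+1})<y_{k+1}<F(\theta_k)$, so Lemma~\ref{lem:foc} applies. Since $U_k\le p_k=O(d_k)$, compactness again shows that Nash solutions exist.

Let $r(v),\sigma(v),S(v)$ denote \eqref{eq:v} with $\kappa$ in place of $\kappa_k$. Put
\[
W(v)=\frac{\kappa v}{S(v)},\qquad u=\frac{1+W}2,\qquad H=\frac{W}{u+(1-u)/\alpha},\qquad g=r\sigma^{-1/\alpha}.
\]
The derivatives of $\log r$ and $\log\sigma$ with respect to $\log\frac{1-v}{1+v}$ are $u$ and $u-1$. On $[-1,1]$, the function $W$ increases from $-1$ to $1$. So $H$ increases strictly from $-\alpha$ to $1$, with $H(0)=0$, and $g$ decreases strictly from $\infty$ to $0$. Also $g(0)=\rho^{1-1/\alpha}$, where $\rho=\kappa-\sqrt{\kappa^2-1}$.

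Three estimates hold in every equilibrium. First, $\theta_k\asymp y_k^{1/\alpha}$ and $\sigma_k\le1/(1+\min a)$. So the thresholds decay geometrically, and $\sum_{j\ge k}\epsilon_j=O(\epsilon_k)$. Second, $U_1=p_1a_1/(\kappa_1-r_1)$, and for $k\ge2$,
\begin{equation}\label{eq:Ugen}
U_k=p_ky_{k-1}\Big(\frac{a_k\sigma_{k-1}}{\kappa_k-r_k}+\frac{a_{k-1}r_{k-1}}{\kappa_{k-1}-r_{k-1}}\Big).
\end{equation}
The factor in parentheses is a smooth positive function of $(v_{k-1},v_k,a_{k-1},a_k)$ on a compact set. Third, with $\hat d_k$ a suitable constant multiple of $p_ky_k^{-1/\alpha}$,
\begin{equation}\label{eq:gap}
d_k=\hat d_k\,h(v_k)\,e^{O(\epsilon_k)},\qquad \hat d_{k+1}=\hat d_k\,g(v_k)\,e^{O(\epsilon_k)}.
\end{equation}
Here $h$ is the multiple of $(1-r)^{1-1/\alpha}(\kappa-r)^{1/\alpha}$ with $h(0)=1$. It is continuous and positive on $[-1,1]$.

\paragraph{Step 2: The bargaining condition.} Let $N_k=(n+1-k)/n$. We claim that every Nash solution satisfies, for $1\le k<n$,
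\begin{equation}\label{eq:euler}
q_{k+1}=N_{k+1}H(v_k)+O\big(1/n+\min(d_k,d_{k+1})+\epsilon_k\big).
\end{equation}
This is trivial unless $\epsilon_k$ is below a small constant, so assume it is. For $j\ge k$ and fixed $v_j$, the derivative of $\log y_j$ in \eqref{eq:y} with respect to $\log\theta_j$ is then $\alpha+O(\epsilon_j)>0$. By the implicit function theorem, we can vary $v_k$ while fixing $p_1$, the other $v_j$, and $\theta_1,\dots,\theta_{k-1}$. Let $\partial$ denote the derivative with respect to $\log\frac{1-v_k}{1+v_k}$, and let $u=u(v_k)$.

We have $\partial\log p_{k+1}=u+O(\epsilon_k)$ and $\partial\log y_{k+1}=u-1+O(\epsilon_k)$. For $k<j<n$, both $\partial\log r_j$ and $\partial\log\sigma_j$ are $O(\epsilon_j)\,\partial\log y_j$. These errors are summable, so for all $j>k$,
\[
\partial\log p_j=u+O(\epsilon_k),\qquad \partial\log y_j=u-1+O(\epsilon_k),\qquad \partial\log d_j=u+\frac{1-u}\alpha+O(\epsilon_k).
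\]
By \eqref{eq:Ugen}, $\partial\log U_j$ is $W(v_k)+O(\epsilon_k)$ for $j\ge k+2$, is $O(1)$ for $j=k,k+1$, and vanishes for $j<k$. The gaps $d_1,\dots,d_{k-1}$ do not move, and $\partial d_k=O((1-v_k^2)d_k)$. This last quantity is $O(\min(d_k,d_{k+1}))$, because $d_{k+1}/d_k\ge r_k(1-r_{k+1})\gtrsim1-v_k$.

A Nash solution has $q_1=1$ and maximizes the scale-invariant function $\frac1n\sum_j\log U_j-\log\sum_jd_j$. Setting its derivative to zero gives \eqref{eq:euler}.

\paragraph{Step 3: The overall shape.} If $\alpha<1$, then $g(0)>1$, and we let $v^\circ\in(0,1)$ solve $g(v^\circ)=1$. If $\alpha\ge1$, let $v^\circ=0$. Put $\lambda=H(v^\circ)$. We claim that
\begin{equation}\label{eq:shape}
q_k^{(n)}-\lambda N_k\to0\quad\text{as }k\to\infty,\text{ uniformly in }n\ge k.
\end{equation}

We use the following consequence of Step~2. Take a sequence of pairs $(n,k)$ with $2\le k<n$ and $n\to\infty$. Suppose $N_k$ is bounded away from zero, $d_k\to0$, $\epsilon_{k-1}\to0$ and $q_k/N_k\to X$. By \eqref{eq:euler} at $k-1$ and at $k$, both $v_{k-1}$ and $v_k$ tend to $H^{-1}(X)$. Then \eqref{eq:gap} gives
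\begin{equation}\label{eq:ratio}
d_k/d_{k-1}\to g(H^{-1}(X)).
\end{equation}

For the upper bound in \eqref{eq:shape}, suppose $q_j-\lambda N_j\ge2\delta>0$ along a sequence with $j\to\infty$. Put $A=\delta j$, and let $k$ maximize $q_i-\lambda N_i-A/i$ over $1\le i\le n+1$. The maximum is at least $\delta$, so $A<k\le n$. Comparing $k$ with its neighbors gives
\[
d_{k-1}\le\frac\lambda n+\frac A{k(k-1)},\qquad d_k\ge\frac\lambda n+\frac A{k(k+1)}.
\]
Thus $d_{k-1}\to0$ and $\liminf d_k/d_{k-1}\ge1$. By \eqref{eq:euler}, $N_kH(v_{k-1})\ge\lambda N_k+\delta-o(1)$. Eventually, therefore, $N_k\ge\delta/2$, $k<n$ and $v_{k-1}>0$. By \eqref{eq:gap}, $d_k=O(d_{k-1})\to0$. Along a subsequence, \eqref{eq:ratio} now applies with $X>\lambda$. Its limit is below $1$, a contradiction.

The lower bound is trivial for $\alpha\ge1$. For $\alpha<1$, suppose $\min_i(q_i-\lambda N_i)\le-\delta$ along a sequence with $n\to\infty$, and let $k$ be a minimizer. Then $k\ge2$, $N_k\ge\delta$, and $d_k\le\lambda/n\le d_{k-1}$. All $\epsilon_i$ vanish, so along a subsequence \eqref{eq:ratio} applies with $X<\lambda$. Its limit exceeds $1$, again a contradiction. This proves \eqref{eq:shape}.

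Part~1 follows, since $g=1$ means $\sigma=r^\alpha$, and \eqref{eq:v} gives $H=\alpha(\sigma-r)/(1-\alpha r-\sigma)$.

\paragraph{Step 4: The leading gaps do not vanish.} From now on let $\alpha\ge1$. Put $\Lambda(v)=\log\big(\rho^2/(r(v)\sigma(v))\big)$. Then $\Lambda(v)\ge-\log(1-v^2)$, and $\Lambda(v)=O(v^2)$ near zero. By \eqref{eq:Ugen} and $\sum_j\epsilon_j=O(1)$, every equilibrium satisfies
\[
\sum_k\log U_k=(n-1)(n-2)\log\rho+n\log p_1-\sum_{j<n}(n-j-1)\Lambda(v_j)+\sum_{j<n}\log r_j+O(n).
\]
Consider the choice $v_j=\tanh(1/j)$ for $j<n$. It has $g(v_j)\le r(v_j)/\sigma(v_j)=e^{-2/j}$, so $d_k=O(p_1/k^2)$ by \eqref{eq:gap}. After scaling to $q_1=1$, its price $p_1$ is bounded away from zero. Its value is therefore $(n-1)(n-2)\log\rho+O(n)$.

A Nash solution does at least as well. The three middle terms of the display are nonpositive, so at a Nash solution each is $O(n)$. Hence $p_1$ is bounded away from zero, and $\sum_{j\le n/2}\Lambda(v_j)=O(1)$ for large $n$.

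\paragraph{Step 5: The limit ladder.} Pass to a subsequence along which $q^{(n)}\to\bar q$ and every coordinate of $v$, $\theta$, $p$ and $y$ converges. We now use the same letters, without bars, for the limits. By Step~4, $p_1>0$, all $v_k$ lie in $(-1,1)$, and $v_k\to0$. By \eqref{eq:gap}, all gaps are positive, $d_k\sim\hat d_k$, and $d_{k+1}/d_k\to g(0)$. By \eqref{eq:shape}, $q_k\to0$, so $q_k=\sum_{j\ge k}d_j$.

If $\alpha>1$, then $g(0)<1$, and it follows that $q_{k+1}/q_k\to g(0)=\rho^{1-1/\alpha}$. This is part~3.

If $\alpha=1$, then $d_{k+1}/d_k\to1$. So $d_k=o(q_k)$, and the geometrically decaying $\epsilon_k$ is $o(d_k)$. The limit of \eqref{eq:euler} gives $H(v_k)\sim q_k$. Here $H(v)=2v/\sqrt{3+v^2}$ and $g(v)=(1-v)/(1+v)$. Thus \eqref{eq:gap} yields
\[
\hat d_k-\hat d_{k+1}\sim\sqrt3\,q_kd_k\sim\frac{\sqrt3}2\big(q_k^2-q_{k+1}^2\big).
\]
Summing the tails gives $d_k\sim\frac{\sqrt3}2q_k^2$. Hence $1/q_{k+1}-1/q_k\to\sqrt3/2$, and $kq_k\to2/\sqrt3$. This is part~2.
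\end{proof}

\end{document}
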